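\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\bibpunct{(}{)}{;}{a}{,}{,}
\newenvironment{keywords}{\par\noindent\textit{Keywords:}\ }{\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Optimality of Random Features:\\ Misspecified Targets and Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang2026} proved that kernel ridge regression with random features (KRR-RF) attains the minimax rate $n^{-2r/(2r+\gamma)}$ whenever $2r+\gamma>\alpha_0$, even if the noise has only finitely many moments. Here $r$, $\gamma$ and $\alpha_0$ are the source, capacity and embedding exponents. We give a short proof of this theorem, with the same number of features and the same requirements on the sample size. It rests on two observations. First, the compatibility condition is a source condition on the features themselves. A spectral cutoff and the Cauchy--Schwarz inequality therefore control the leverage of the feature map, with no variational identity or dyadic decomposition. Second, the noise and the misspecification enter the error through the same sample mean, and one truncation handles both. No Fuk--Nagaev inequality is needed, and light-tailed noise becomes a special case. The only substantial outside result we use is Bernstein's inequality for self-adjoint operators. The proof covers noise with a finite moment of any real order $p>2$.
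\end{abstract}

\begin{keywords}
Random Features; Kernel Ridge Regression; Misspecification; Leverage; Truncation.
\end{keywords}

\section{Introduction}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent observations from an unknown law $\rho$ on $\mathcal X\times\mathbb R$. Least squares regression seeks a predictor $f$ with small risk
\[
\mathcal E(f)=\E\,(f(x)-y)^2 .
\]
The best predictor is $f_\rho(x)=\E[y\mid x]$, and the excess risk of $f$ is its squared $L^2$ distance from $f_\rho$. Kernel ridge regression (KRR) estimates $f_\rho$ at the minimax rate \citep{caponnetto2007}, but it requires the solution of an $n\times n$ linear system. Random features \citep{rahimi2007} replace this system by one of size $M\times M$, and the theory asks how small $M$ can be without a loss in the rate.

The answer is stated in terms of the smoothness $r$ of the target and the capacity exponent $\gamma$ of the kernel. \citet{rudi2017} treated the well-specified case $r\ge1/2$. Later work reached misspecified targets with $2r+\gamma>1$; see \citet{nguyen2025}, who left the remaining range open. \citet{wang2026} recently obtained the optimal rate under the condition $2r+\gamma>\alpha_0$, where $\alpha_0\le 1$ is the embedding index of the kernel, and allowed heavy-tailed noise as well.

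That proof is long. It bounds the leverage of the random feature map through a variational identity and a dyadic analysis of the spectrum in three cases. It then estimates the misspecification term, the light-tailed noise term and the heavy-tailed noise term separately, the last by a Hilbert-valued Fuk--Nagaev inequality. This leads to two questions.

\emph{Is there a direct reason why the leverage is small? And do misspecification and heavy tails need any tool beyond Bernstein's inequality?}

We give such a reason and show that Bernstein's inequality suffices. The contributions are as follows.

\begin{itemize}
\item \textbf{Leverage by Cauchy--Schwarz.} We cut each feature at the eigenvalue $\lambda$, the regularization level. The leverage is then at most a deterministic term plus an average of squared tails. To bound a tail pointwise, we integrate the compatibility condition over the scale parameter, which turns it into a source condition, and pair the result with the embedding condition.

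\item \textbf{One Truncation for All Sample Errors.} The normal equations reduce the estimation error to a single centered sample mean. We truncate its summands at $n\lambda^r$, the size at which one observation would use up the whole error allowance. This treats an unbounded target and both noise models at once.

\item \textbf{A Self-contained Proof at Full Strength.} We recover the three rate theorems of \citet{wang2026} and their corollaries without quoting any estimate from the random feature literature. The moment order may be any real $p>2$, where an integer $p\ge3$ was assumed before.
\end{itemize}

\paragraph{Organization.}
Sections~\ref{sec:pre} and~\ref{sec:rf} fix the model and the estimator. Section~\ref{sec:main} states the assumptions and the theorems. Section~\ref{sec:related} explains what is taken from earlier work and what is changed. The appendices contain the complete proof.

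\section{Preliminaries}\label{sec:pre}

\subsection{Model Setup}

We write $y=f_\rho(x)+\varepsilon$, so that $\E[\varepsilon\mid x]=0$. The law of $x$ is $\rho_X$, and $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ refer to $L^2(\rho_X)$. Euclidean and operator norms are denoted by $\|\cdot\|_2$ and $\|\cdot\|$. An extra subscript $\lambda$ on an operator means that $\lambda I$ has been added to it.

\subsection{The Kernel and its Spectral Expansion}

The kernel has the form
\[
K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),
\]
where $\pi$ is a probability measure and $\psi$ is bounded and jointly measurable. With $\psi_\omega=\psi(\cdot,\omega)$, its integral operator on $L^2(\rho_X)$ is $L_K=\E_\omega[\psi_\omega\otimes\psi_\omega]$. As in \citet{wang2026}, we take $L_K$ to be injective. It then has an orthonormal eigenbasis $(e_k)$ with positive summable eigenvalues $(\mu_k)$.

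Put $a_k(\omega)=\langle\psi_\omega,e_k\rangle_\rho$, so that $\E_\omega[a_ka_l]=\mu_k\ind\{k=l\}$. The series $\sum_k a_k(\omega)e_k(x)$ converges to $\psi$ in $L^2(\rho_X\otimes\pi)$. For almost every $x$ it also converges in $L^2(\pi)$, because $\sum_k\mu_ke_k^2$ is integrable. The two limits agree by Fubini's theorem. Thus, for almost every $x$,
\begin{equation}\label{eq:schmidt}
\psi(x,\cdot)=\sum_k e_k(x)a_k\quad\text{in }L^2(\pi),
\qquad
\sum_k\mu_ke_k(x)^2=K(x,x).
\end{equation}

\section{Kernel Ridge Regression with Random Features}\label{sec:rf}

Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data, and set
\[
\phi_M(x)=M^{-1/2}\bigl(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\bigr)^\top,
\qquad
\widehat C_M=\frac1n\sum_{i=1}^n\phi_M(x_i)\phi_M(x_i)^\top .
\]
The KRR-RF estimator is ridge regression on these features:
\[
\widehat f_{\lambda,M}(x)=\widehat\theta^{\,\top}\phi_M(x),
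\qquad
\widehat\theta=\widehat C_{M,\lambda}^{-1}\,\frac1n\sum_{i=1}^ny_i\phi_M(x_i).
\]

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

The following conditions are those of \citet{wang2026}, except that continuity is not required.

\begin{assumption}[Bounded features]\label{ass:bounded}
$|\psi(x,\omega)|\le\kappa$ for all $x$ and $\omega$, where $\kappa\ge1$.
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
$f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$ and $0<r\le1$.
\end{assumption}

\begin{assumption}[Capacity condition]\label{ass:capacity}
$\Tr(L_{K,\tau}^{-1}L_K)\le Q^2\tau^{-\gamma}$ for all $\tau>0$, where $0\le\gamma\le1$.
\end{assumption}

\begin{assumption}[Embedding condition]\label{ass:embedding}
Let $M_\beta=\operatorname*{ess\,sup}_x\sum_k\mu_k^\beta e_k(x)^2$. The kernel has embedding index $\alpha_0=\inf\{\beta\in[\gamma,1]:M_\beta<\infty\}$.
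\end{assumption}

The number $M_\beta$ is the squared norm of the embedding of the interpolation space $[\mathcal H]^\beta=\operatorname{Ran}L_K^{\beta/2}$ into $L^\infty(\rho_X)$ \citep{fischer2020}. By \eqref{eq:schmidt} we have $M_1\le\kappa^2$. Since $\mu_k\le\kappa^2$, it follows that $M_\beta<\infty$ for every $\beta>\alpha_0$.

\begin{assumption}[Compatibility condition]\label{ass:compat}
$\|L_{K,\tau}^{-1/2}\psi_\omega\|_\rho^2\le F\tau^{-\zeta}$ for all $\omega$ and all $\tau>0$, where $0\le\zeta\le1$.
\end{assumption}

Assumption~\ref{ass:bounded} implies Assumption~\ref{ass:compat} with $\zeta=1$ and $F=\kappa^2$.

Throughout, we suppose that $2r+\gamma>\alpha_0$, fix any $\alpha\in(\alpha_0,2r+\gamma)$, and put
\begin{equation}\label{eq:parameters}
\lambda=n^{-\frac1{2r+\gamma}},\qquad
\Delta=2r+\gamma-\alpha,\qquad
\nu=\zeta+(1+\gamma-\zeta)\max\{2r-1,0\}.
\end{equation}
Thus $\lambda\le1$, $\Delta>0$ and $\nu\ge\zeta$. The positive constants $c,C,C_0,C_1$, and those implied by $\lesssim$, depend only on $\alpha$ and the quantities named in the assumptions. They do not depend on $n$, $M$ or the confidence level, and they depend on $f_\rho$ only through $r$ and $R$.

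\subsection{Learning Rates under Light-tailed Noise}

\begin{assumption}[Light-tailed noise]\label{ass:light}
$\E[|\varepsilon|^q\mid x]\le\frac12q!\,\sigma^2B^{q-2}$ for every integer $q\ge2$.
\end{assumption}

\begin{theorem}\label{thm:light}
Let Assumptions~\ref{ass:bounded}--\ref{ass:light} hold, with the parameters \eqref{eq:parameters}. There are constants $C_0,C_1$ with the following property. If $\delta\in(0,1)$ and
\begin{equation}\label{eq:budget}
M\ge C_0\,n^{\frac{\nu}{2r+\gamma}}\log\frac{2n}\delta,
\qquad
n\ge n_0:=C_0\,\delta^{-\frac{2r+\gamma}{2r+\gamma-\alpha}},
\end{equation}
then, with probability at least $1-\delta$ over the features and the data,
\begin{equation}\label{eq:rate}
\|\widehat f_{\lambda,M}-f_\rho\|_\rho^2\le C_1\,n^{-\frac{2r}{2r+\gamma}}\log^2\frac{112}\delta .
\end{equation}
\end{theorem}

This is Theorem~7 of \citet{wang2026}. The case $\zeta=1$ is Theorem~4 there, on uniformly sampled features. When $\alpha_0=\gamma$, every $r\in(0,1]$ is covered. The rate is minimax optimal when $\mu_k\asymp k^{-1/\gamma}$, by known lower bounds \citep{caponnetto2007,zhang2024}.

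\subsection{Learning Rates under Heavy-tailed Noise}

\begin{assumption}[Heavy-tailed noise]\label{ass:heavy}
$\E[\varepsilon^2\mid x]\le\sigma^2$ and $\E[|\varepsilon|^p\mid x]\le B$ for some real $p>2$.
\end{assumption}

Both theorems of this paper follow from one tail bound.

\begin{proposition}\label{prop:tail}
Let Assumptions~\ref{ass:bounded}--\ref{ass:compat} and~\ref{ass:heavy} hold, with the parameters \eqref{eq:parameters}. For all $n\ge2$, $M\ge1$ and $t\ge1$,
\begin{equation}\label{eq:tail}
\PP\bigl\{\|\widehat f_{\lambda,M}-f_\rho\|_\rho>Ct\lambda^r\bigr\}
\le 28e^{-t}+C\lambda^{\Delta}+C\lambda^{(p-2)(\Delta+\gamma)/2}+Cn^2\lambda^{-1}e^{-cM\lambda^\nu}.
\end{equation}
\end{proposition}

The second and third terms allow for one observation with a very large approximation residual or a very large noise value. The last term allows for a bad draw of the features.

\begin{theorem}\label{thm:heavy}
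Theorem~\ref{thm:light} remains true with Assumption~\ref{ass:heavy} in place of Assumption~\ref{ass:light}, provided that \eqref{eq:budget} is supplemented by
\begin{equation}\label{eq:heavy}
n\ge C_0\,\delta^{-\frac{2(2r+\gamma)}{(p-2)(2r+2\gamma-\alpha)}} .
\end{equation}
For $p\ge4$, condition \eqref{eq:heavy} already follows from \eqref{eq:budget}.
\end{theorem}

For integer $p\ge3$ this is Theorem~10 of \citet{wang2026}. The corollaries there are the cases $\alpha_0=\gamma$ and $\zeta\in\{\gamma,1\}$.

\begin{remark}[The threshold $n_0$]
The statements in \citet{wang2026} leave $n_0$ unspecified. Their proof picks some $\alpha'\in(\alpha_0,2r+\gamma)$ and requires $n\gtrsim(\delta\log^2(20/\delta))^{-(2r+\gamma)/(2r+\gamma-\alpha')}$. For any $\alpha\in(\alpha_0,\alpha')$, our $n_0$ is at most a constant multiple of that quantity. Lowering $\alpha$ also weakens \eqref{eq:heavy}. So nothing is lost in the dependence on $\delta$.
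\end{remark}

\section{Comparison with the Related Work}\label{sec:related}

\subsection{Comparison with Kernel Ridge Regression}

For a fixed feature map, it is standard to compare the empirical and population covariances and then bound a whitened sample mean \citep{caponnetto2007,hsu2014}. Our Proposition~\ref{prop:decomp} is this reduction. \citet{hsu2014} formulate their analysis in terms of bounded leverage. \citet{fischer2020} obtain leverage bounds for the exact kernel from the embedding condition, and \citet{zhang2024} use truncation to admit unbounded targets. These results do not apply directly to random features, because the embedding condition concerns $K$ and not its random approximation.

\subsection{Comparison with Random Feature Methods}

The proof in \citet{wang2026} is the only earlier proof of these theorems that we know. We keep its central idea: the leverage is $O(\lambda^{-\alpha})$ outside a set that the sample is unlikely to meet, and this can be seen from a scalar tail bound at each $x$. The work lies in justifying that tail bound. In \citet{wang2026} it comes from a variational formula, a resolvent test function, and a pointwise estimate of $\lambda L_{K,\lambda}^{-1}\psi_\omega$ over dyadic shells, in three cases according to the sign of $\alpha+\zeta-1$. Lemmas~\ref{lem:cutoff} and~\ref{lem:leverage} use a sharp cutoff instead, and each needs one application of Cauchy--Schwarz. Splitting features into low and high frequencies is familiar from high-dimensional analyses such as \citet{mei2022}. The integration in \eqref{eq:smooth} is the usual argument for inclusions between real interpolation spaces.

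For the population error, we compare $L_{M,\lambda}$ with $L_{K,\lambda}$ as in \citet{bach2017} and \citet{rudi2017}. The exponent $\nu$ for $r\ge1/2$ is due to the latter paper, whose operator estimates are imported by \citet{wang2026}. We only need to apply $L_K-L_M$ to one fixed function, and an elementary splitting of that function gives the same exponent.

\subsection{Comparison with Heavy-tailed Analyses}

\citet{mollenhauer2025} introduced the Hilbert-valued Fuk--Nagaev inequality into the analysis of KRR, and \citet{wang2026} follows them. Both assume an integer moment order of at least three; the former paper expects real orders above two to suffice. We use only the classical truncation with which proofs of such inequalities begin \citep{fuk1971}. The full inequality saves a factor $\log(1/\delta)$ on the polynomial term. That saving appears in an intermediate bound for general $\lambda$ \citep[Proposition~9]{wang2026}, which we neither use nor reprove. The rate theorems do not need it, since \eqref{eq:rate} already allows this factor.

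\appendix

\section{Random Feature Operators and Error Decomposition}

The three elementary tail bounds used below are collected in Lemma~\ref{lem:conc} of Appendix~\ref{app:conc}. Define $S_M:\mathbb R^M\to L^2(\rho_X)$ by $S_M\theta=\theta^\top\phi_M(\cdot)$, and let
\[
C_M=S_M^*S_M=\E_x[\phi_M(x)\phi_M(x)^\top],
\qquad
L_M=S_MS_M^*=\frac1M\sum_{j=1}^M\psi_{\omega_j}\otimes\psi_{\omega_j}.
\]
The population ridge coefficient is $\theta_\lambda=C_{M,\lambda}^{-1}S_M^*f_\rho$. Its residual, the whitened feature map and the leverage are
\[
d=f_\rho-S_M\theta_\lambda=\lambda L_{M,\lambda}^{-1}f_\rho,
\qquad
z(x)=C_{M,\lambda}^{-1/2}\phi_M(x),
\qquad
\ell(x)=\|z(x)\|_2^2 .
\]
Note that $\E_x[zz^\top]\preceq I$ and $\ell\le\kappa^2/\lambda$.

\begin{proposition}[Error decomposition]\label{prop:decomp}
Fix the features. Let $\xi=(\varepsilon+d(x))z(x)$, and let $\xi_i$ be its value at $(x_i,y_i)$. If $\widehat C_{M,\lambda}\succeq\frac12C_{M,\lambda}$, then
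\[
\|\widehat f_{\lambda,M}-f_\rho\|_\rho\le\|d\|_\rho+2\Bigl\|\frac1n\sum_{i=1}^n\xi_i-\E\xi\Bigr\|_2 .
\]
\end{proposition}

\begin{proof}
The empirical and population normal equations give
\[
\widehat C_{M,\lambda}(\widehat\theta-\theta_\lambda)=\frac1n\sum_i(\varepsilon_i+d(x_i))\phi_M(x_i)-\lambda\theta_\lambda,
\qquad
\lambda\theta_\lambda=S_M^*d=\E[(\varepsilon+d(x))\phi_M(x)].
\]
Hence $w=C_{M,\lambda}^{1/2}(\widehat\theta-\theta_\lambda)$ solves $C_{M,\lambda}^{-1/2}\widehat C_{M,\lambda}C_{M,\lambda}^{-1/2}w=\frac1n\sum_i\xi_i-\E\xi$. The matrix on the left is at least $\frac12I$, and $\|S_M(\widehat\theta-\theta_\lambda)\|_\rho\le\|w\|_2$.
\end{proof}

\section{Population RF Error}

\begin{lemma}\label{lem:population}
With probability at least $1-C\lambda^{-1}e^{-cM\lambda^\nu}$ over the features,
\begin{equation}\label{eq:good1}
\|d\|_\rho\lesssim\lambda^r,
\qquad
\int\ell\,d\rho_X\lesssim\lambda^{-\gamma}.
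\end{equation}
\end{lemma}

\begin{proof}
Let $v_\omega=L_{K,\lambda}^{-1/2}\psi_\omega$. Then $\E[v_\omega\otimes v_\omega]\preceq I$, $\|v_\omega\|_\rho^2\le F\lambda^{-\zeta}$ and $\E\|v_\omega\|_\rho^2\le Q^2\lambda^{-\gamma}$. By Lemma~\ref{lem:conc}(c) and (a), outside an event of probability $C\lambda^{-\zeta}e^{-cM\lambda^\zeta}$,
\[
L_{M,\lambda}\succeq\tfrac12L_{K,\lambda},
\qquad
\frac1M\sum_j\|v_{\omega_j}\|_\rho^2\le3Q^2\lambda^{-\gamma}.
\]
Assume these two inequalities. They give
\[
\int\ell\,d\rho_X=\Tr(L_{M,\lambda}^{-1}L_M)\le2\Tr(L_{K,\lambda}^{-1}L_M)=\frac2M\sum_j\|v_{\omega_j}\|_\rho^2\lesssim\lambda^{-\gamma},
\]
and, for every $h\in L^2(\rho_X)$,
\begin{equation}\label{eq:resolvent}
\|\lambda L_{M,\lambda}^{-1}h\|_\rho^2\le\lambda\langle h,L_{M,\lambda}^{-1}h\rangle_\rho\le2\lambda\|L_{K,\lambda}^{-1/2}h\|_\rho^2 .
\end{equation}
If $r\le1/2$, take $h=f_\rho$ to get $\|d\|_\rho^2\le2R^2\lambda\sup_k(\mu_k+\lambda)^{2r-1}\le2R^2\lambda^{2r}$.

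Now let $r>1/2$ and $g=L_{K,\lambda}^{-1}f_\rho$, so that $\|L_{K,\lambda}^{1-r}g\|_\rho\le R$. Since $f_\rho=L_{M,\lambda}g+(L_K-L_M)g$, inequality \eqref{eq:resolvent} yields
\begin{equation}\label{eq:bias}
\|d\|_\rho\le R\lambda^r+\sqrt{2\lambda}\,\Bigl\|\frac1M\sum_j\chi_{\omega_j}-\E\chi_\omega\Bigr\|_\rho,
\qquad
\chi_\omega=\langle\psi_\omega,g\rangle_\rho\,v_\omega .
\end{equation}
Put $\tau=\lambda^{\zeta-\gamma}$. Write $g=g_1+g_2$, where $g_1$ is the projection of $g$ on the span of the $e_k$ with $\mu_k+\lambda>\tau$. Then $\|g_1\|_\rho\le R\tau^{r-1}$ and $\|L_{K,\lambda}^{1/2}g_2\|_\rho\le R\tau^{r-1/2}$. Moreover,
\[
|\langle\psi_\omega,g\rangle_\rho|\le\kappa\|g_1\|_\rho+|\langle v_\omega,L_{K,\lambda}^{1/2}g_2\rangle_\rho| .
\]
The three properties of $v_\omega$ now give
\begin{align*}
\E\|\chi_\omega\|_\rho^2&\lesssim\lambda^{-\gamma}\tau^{2r-2}+\lambda^{-\zeta}\tau^{2r-1}=2\lambda^{2r-1-\nu},\\
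\|\chi_\omega\|_\rho^2&\lesssim\lambda^{-\zeta}\bigl(\tau^{2r-2}+\lambda^{-\zeta}\tau^{2r-1}\bigr)\le2\lambda^{2r-1-2\nu}.
\end{align*}
By Lemma~\ref{lem:conc}(b), the norm on the right of \eqref{eq:bias} exceeds $\lambda^{r-1/2}$ with probability at most $28e^{-cM\lambda^\nu}$. A union bound finishes the proof, since $\zeta\le\min\{1,\nu\}$.
\end{proof}

\section{Leverage of the Feature Map}

Define the tail of a feature by
\[
u(x,\omega)=\psi(x,\omega)-\sum_{\mu_k>\lambda}a_k(\omega)e_k(x).
\]

\begin{lemma}\label{lem:cutoff}
There is a constant $A\ge1$ such that, for almost every $(x,\omega)$,
\[
\sum_{\mu_k>\lambda}e_k(x)^2+\frac{\E_\omega u(x,\omega)^2}\lambda\le A\lambda^{-\alpha},
\qquad
\frac{u(x,\omega)^2}\lambda\le A\lambda^{-\alpha-\zeta}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:schmidt}, the first expression equals $\sum_k\min\{1,\mu_k/\lambda\}e_k(x)^2$, which is at most $M_{\min\{\alpha,1\}}\lambda^{-\alpha}$.

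For the second bound, let $\beta=(\alpha_0+\alpha)/2$ and $s=1-\zeta-\alpha+\beta$, so that $s<1-\zeta$. Since $\int_0^\mu\tau^{-s}(\mu+\tau)^{-1}d\tau\ge\mu^{-s}/(2-2s)$, Assumption~\ref{ass:compat} gives, for every $\omega$,
\begin{equation}\label{eq:smooth}
\sum_k\frac{a_k(\omega)^2}{\mu_k^{s}}
\lesssim\int_0^{\kappa^2}\tau^{-s}\sum_k\frac{a_k(\omega)^2}{\mu_k+\tau}\,d\tau
\le F\int_0^{\kappa^2}\tau^{-s-\zeta}\,d\tau\lesssim1 .
\end{equation}
By Cauchy--Schwarz, every nonempty index set $J$ therefore satisfies
\[
\Bigl(\sum_{k\in J}|a_k(\omega)e_k(x)|\Bigr)^2\lesssim\sum_{k\in J}\mu_k^se_k(x)^2\le M_\beta\sup_{k\in J}\mu_k^{1-\zeta-\alpha}.
\]
If $1-\zeta-\alpha\ge0$, take $J=\{k:\mu_k\le\lambda\}$, over which the series sums to $u$. Otherwise take $J=\{k:\mu_k>\lambda\}$, over which it sums to $\psi-u$, and use $\psi^2\le\kappa^2\le\kappa^2\lambda^{1-\zeta-\alpha}$. Either way, $u^2\lesssim\lambda^{1-\zeta-\alpha}$.
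\end{proof}

\begin{lemma}\label{lem:leverage}
Let $D=4A\lambda^{-\alpha}$. With probability at least $1-\kappa^2n^2\lambda^{-1}e^{-M\lambda^\zeta}$ over the features,
\begin{equation}\label{eq:good2}
\int_{\{\ell>D\}}\ell\,d\rho_X\le n^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
For every $\theta\in\mathbb R^M$, the definition of $u$ gives
\[
\theta^\top\phi_M(x)=\sum_{\mu_k>\lambda}\langle S_M\theta,e_k\rangle_\rho\,e_k(x)+\frac1{\sqrt M}\sum_j\theta_ju(x,\omega_j).
\]
Take $\theta=C_{M,\lambda}^{-1}\phi_M(x)$. Then $\theta^\top\phi_M(x)$ and $\|S_M\theta\|_\rho^2+\lambda\|\theta\|_2^2$ both equal $\ell(x)$, so Cauchy--Schwarz yields
\[
\ell(x)\le\sum_{\mu_k>\lambda}e_k(x)^2+\frac1M\sum_j\frac{u(x,\omega_j)^2}\lambda .
\]
Lemmas~\ref{lem:cutoff} and~\ref{lem:conc}(a) show that $\PP\{\ell(x)>D\}\le e^{-M\lambda^\zeta}$ for almost every $x$. Since $\ell\le\kappa^2/\lambda$, the integral in \eqref{eq:good2} has mean at most $\kappa^2\lambda^{-1}e^{-M\lambda^\zeta}$. Apply Markov's inequality.
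\end{proof}

\section{Proof of the Main Results}

\subsection{Proof of Proposition~\ref{prop:tail}}

By Lemmas~\ref{lem:population} and~\ref{lem:leverage}, the probability that \eqref{eq:good1} or \eqref{eq:good2} fails is bounded by the last term of \eqref{eq:tail}. Fix features for which both hold. All probabilities below are over the data. Put $\widetilde z=z\ind\{\ell\le D\}$, and note that $D/n=4A\lambda^\Delta$.

\medskip\noindent\textbf{Covariance.}
Apply Lemma~\ref{lem:conc}(c) to $\widetilde z$. Outside an event of probability $14De^{-n/(35D)}\lesssim\lambda^\Delta$,
\[
\frac1n\sum_iz(x_i)z(x_i)^\top\succeq\frac1n\sum_i\widetilde z(x_i)\widetilde z(x_i)^\top\succeq\E[\widetilde z\widetilde z^\top]-\tfrac14I\succeq\E[zz^\top]-\tfrac12I .
\]
The last step uses \eqref{eq:good2} and $n\ge2$. Multiplying by $C_{M,\lambda}^{1/2}$ on both sides and adding $\lambda I$ gives $\widehat C_{M,\lambda}\succeq\frac12C_{M,\lambda}$, as Proposition~\ref{prop:decomp} requires.

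\medskip\noindent\textbf{Truncation.}
Let $T=n\lambda^r$, so that $T^2=n\lambda^{-\gamma}$, and define
\[
\widetilde\xi=(\varepsilon+d(x))\widetilde z(x),
\qquad
\xi'=\widetilde\xi\,\ind\{\|\widetilde\xi\|_2\le T\}.
\]
By \eqref{eq:good1} and $\alpha<2r+\gamma$,
\[
\E\|\widetilde\xi\|_2^2\le\sigma^2\int\ell\,d\rho_X+D\|d\|_\rho^2\lesssim\lambda^{-\gamma}=n\lambda^{2r}.
\]
Since $\E[\varepsilon\mid x]=0$, Cauchy--Schwarz and \eqref{eq:good2} bound the change in the mean by
\[
\|\E\xi-\E\xi'\|_2\le\|\E[d\,(z-\widetilde z)]\|_2+\frac{\E\|\widetilde\xi\|_2^2}T\lesssim\frac{\|d\|_\rho}n+\lambda^r\lesssim\lambda^r .
\]
Apply Lemma~\ref{lem:conc}(b) to $\xi'$, with $b=n\lambda^r$, $V\lesssim n\lambda^{2r}$ and $s$ a large constant multiple of $t\lambda^r$. Together with the last display, it shows that
\begin{equation}\label{eq:score}
\Bigl\|\frac1n\sum_i\xi_i'-\E\xi\Bigr\|_2\lesssim t\lambda^r
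\end{equation}
with probability at least $1-28e^{-t}$.

If $\xi\ne\xi'$, then $\ell(x)>D$, or $|d(x)|\,\|\widetilde z\|_2>T/2$, or $|\varepsilon|\,\|\widetilde z\|_2>T/2$. The first event has probability at most $n^{-2}$, by \eqref{eq:good2} and $D\ge1$. Markov's inequality for the other two gives
\begin{align*}
\PP\{\xi_i\ne\xi_i'\text{ for some }i\}
&\le\frac1n+\frac{4nD\|d\|_\rho^2}{T^2}+\frac{2^pnBD^{p/2-1}\int\ell\,d\rho_X}{T^p}\\
&\lesssim\frac Dn+\Bigl(\frac D{T^2}\Bigr)^{p/2-1}
\lesssim\lambda^\Delta+\lambda^{(p-2)(\Delta+\gamma)/2}.
\end{align*}
Outside this event we may replace $\xi_i'$ by $\xi_i$ in \eqref{eq:score}. Proposition~\ref{prop:decomp} then gives $\|\widehat f_{\lambda,M}-f_\rho\|_\rho\lesssim t\lambda^r$. Adding the probabilities of the excluded events proves \eqref{eq:tail}. \qed

\subsection{Proof of Theorems~\ref{thm:light} and~\ref{thm:heavy}}

Take $t=\log(112/\delta)$ in \eqref{eq:tail}, so that the first term equals $\delta/4$. For $C_0$ large, the second term is at most $\delta/4$ because $n\ge n_0$, and the third is at most $\delta/4$ by \eqref{eq:heavy}. By the condition on $M$, the fourth is at most $Cn^{2+1/(2r+\gamma)}(\delta/(2n))^{cC_0}$, which is also at most $\delta/4$ for $C_0$ large. This proves \eqref{eq:rate} under Assumption~\ref{ass:heavy}. If $p\ge4$, then $(p-2)(\Delta+\gamma)/2\ge\Delta$, so $n\ge n_0$ implies \eqref{eq:heavy}. Theorem~\ref{thm:heavy} follows.

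Assumption~\ref{ass:light} gives $\E[\varepsilon^2\mid x]\le\sigma^2$ and $\E[\varepsilon^4\mid x]\le12\sigma^2B^2$. Hence Theorem~\ref{thm:light} follows from the case $p=4$. \qed

\section{Concentration Inequalities}\label{app:conc}

We quote Bernstein's inequality in the dimension-free form of \citet[Theorem~3.1, with the prefactor in its equation~(3.9), and Section~3.2]{minsker2017}. Let $X_1,\dots,X_m$ be independent, centered, self-adjoint Hilbert--Schmidt operators on a separable Hilbert space. Suppose that $\|X_i\|\le U$, $\|\sum_i\E X_i^2\|\le W$ and $\Tr\sum_i\E X_i^2\le kW$, where $k\ge1$. Then, for $t>0$,
\begin{equation}\label{eq:bernstein}
\PP\Bigl\{\Bigl\|\sum_iX_i\Bigr\|>t\Bigr\}\le14k\exp\Bigl(-\frac{t^2/2}{W+Ut/3}\Bigr).
\end{equation}
The reference assumes $t^2\ge W+Ut/3$. For other $t$ the right side exceeds one.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_m$ be independent copies of $Z$, which is real in (a) and takes values in a separable Hilbert space in (b) and (c).
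\begin{enumerate}
\item[(a)] If $0\le Z\le b$ and $\E Z\le a$, then $\PP\{\frac1m\sum_iZ_i>3a\}\le e^{-ma/b}$.
\item[(b)] If $\|Z\|\le b$ and $\E\|Z\|^2\le V$, then for $s>0$,
\[
\PP\Bigl\{\Bigl\|\frac1m\sum_iZ_i-\E Z\Bigr\|>s\Bigr\}\le28\exp\Bigl(-\frac{ms^2}{2(V+bs)}\Bigr).
\]
\item[(c)] If $\|Z\|^2\le D$ with $D\ge1$, and $\Sigma=\E[Z\otimes Z]\preceq I$, then
\[
\PP\Bigl\{\Bigl\|\frac1m\sum_iZ_i\otimes Z_i-\Sigma\Bigr\|>\frac14\Bigr\}\le14De^{-m/(35D)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity, $\E e^{Z/b}\le1+(e-1)a/b\le e^{2a/b}$. Apply Markov's inequality to $\exp(\sum_iZ_i/b)$.

(b) Put $Y_i=Z_i-\E Z$ and $X_i=\left(\begin{smallmatrix}0&Y_i^*\\Y_i&0\end{smallmatrix}\right)$. Then $\|\sum_iX_i\|=\|\sum_iY_i\|$, and \eqref{eq:bernstein} applies with $U=2b$, $W=mV$, $k=2$ and $t=ms$.

(c) Put $X_i=Z_i\otimes Z_i-\Sigma$. Then $\|X_i\|\le D$, $\E X_i^2\preceq D\Sigma$ and $\Tr\Sigma\le D$. So \eqref{eq:bernstein} applies with $U=D$, $W=mD$, $k=D$ and $t=m/4$.
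\end{proof}

\end{document}
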